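# The Delay-Power-CSIT Quality Tradeoff of OFDM Links with Rate-Limited Feedback at Large Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the feedback rate and the quality of the channel state information at the transmitter (CSIT) jointly limit the delay-power tradeoff of a point-to-point OFDM link. The link has i.i.d. Rayleigh block fading known to the receiver, asymptotically long slots, bounded i.i.d. arrivals, circuit power and data-independent power control. Channel codes and feedback strategies are otherwise arbitrary. The feedback carries $R$ nats per slot. The CSIT has normalized error variance $\sigma^2$, kept away from 1 if the circuit power is positive. We show that when the average power exceeds its minimum by a small amount $\delta$, the least average delay is of order
$$\frac1{\sqrt\delta}+\frac1R\log\Big(1+\frac{R\sigma^2}{\delta^2}\Big),$$
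uniformly in $R$ and $\sigma$. If $R\sigma^2/\delta^2\to\infty$ and the second term dominates, its exact coefficient is $1/4$. Consequently, for every fixed $\sigma>0$, the Berry-Gallager law $\delta=\Theta(D^{-2})$ at large delay $D$ has a sharp feedback threshold of $\frac34\frac{\log D}{D}$ nats per slot.

## I. Introduction

A wireless transmitter can save energy by letting data wait. In [2], Berry and Gallager showed that with perfect CSIT, an average delay of $D$ slots costs an excess power of order at least $D^{-2}$. Queue-aware policies attain this order up to logarithmic factors [2], [3]. Further lower bounds appear in [4], and the small delay regime is treated in [5]. In [1], Lau and Koh added a third quantity to the tradeoff, namely the CSIT quality. They analyzed a dynamic backpressure algorithm for an OFDM link at small delay, and found that CSIT errors and circuit power enter only the coefficients of the scaling law. Their model includes a free ACK/NAK in every slot, so the transmitter learns the outcome of each wrong prediction at once. The cost of imperfect CSIT when this information is limited was left open.

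Limited feedback has mostly been studied within particular families of protocols. Hybrid ARQ over block fading is analyzed in [6], [7]. The closest works are those of Popovski [8] and of Trillingsgaard and Popovski [9]. There the receiver reports the information it is still missing, and the transmitter mixes redundancy with new data. With full delayed CSIT, [9] finds the optimal protocol in its class under a condition on the fading law, while its finite-feedback protocols are heuristic. For streaming, Sahai [10] showed that feedback changes the relation between delay and reliability, and [11] gives second-order achievability bounds without feedback. Infrequent feedback is considered in [12]–[14]. We know of no earlier result that gives the dependence of the optimal delay-power tradeoff on the information rate of the feedback.

In this paper, we study the joint tradeoff among delay, power, CSIT quality and feedback rate. There are three technical challenges.

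- **Arbitrary Codes and Feedback:** A code may superpose and interleave data so as to hedge against the unknown channel, and the feedback may depend on the channel outputs. A queueing model with a prescribed service rate cannot bound such schemes.
- **Coupling of Feedback and Delay:** Decoding times are random, and one feedback message may serve several of them. A sharp constant requires counting the decoding events that each need feedback of their own.
- **Power Control with an Unobserved Backlog:** At excess power $O(D^{-2})$, the link may waste only $O(1/D)$ slots' worth of information in every $D$ slots. The transmitter must achieve this with $O(\log D)$ nats of feedback in that time.

We address the first challenge with an overshoot lemma. It shows that a code which delivers fresh data on one channel wastes capacity on every slightly stronger channel. The feedback must therefore locate the overall scale of the channel. We then use a stopping time decomposition to show that this is needed about once every $2D$ slots. For the third challenge, we combine a streaming code, six short reports per cycle and a queue-aware power control law.

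In the model of Section II, and up to factors $D^{o(1)}$, the least excess power at large delay is then
$$D^{-2}+\sigma D^{-1/2}e^{-2RD}.$$
The extreme orders $D^{-2}$ and $D^{-1/2}$ are those suggested by [2] and by [10], [11], respectively. Our contribution is the dependence on $R$, with a converse that matches the constant in the exponent. All results concern small excess power and i.i.d. fading, with the slot length taken to infinity first.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $n,\ n_F,\ N_d$ | OFDM symbols per slot, subcarriers, channel taps |
| $\sigma^2$ | CSIT error variance |
| $\lambda$ | mean arrival rate |
| $\mathcal A_t,\ M_t,\ U_t$ | arrived, delivered and undelivered data |
| $c_t,\ \bar c_t$ | actual and predicted supply of slot $t$ |
| $P_\infty$ | minimum power without a delay constraint |
| $D,\ \delta,\ R$ | average delay, excess power, feedback rate |

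Logarithms are natural. The letter $C$ denotes positive constants that depend only on $n_F$, $N_d$, the circuit power, the bound $\sigma_0$ below and the arrival law. Its value may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$.

## II. System Model

In this section, we describe the channel, the source, the admissible schemes and the power consumption.

### A. Frequency Selective Channel and Imperfect CSIT

Each slot $t$ contains $n$ OFDM symbols. The output of subcarrier $i$ is
$$Y_{t,i}=H_{t,i}X_{t,i}+Z_{t,i}\in\mathbb C^n,$$
with independent $\mathcal{CN}(0,1)$ noise entries. The vector $(H_{t,i})_i$ is the $n_F$-point DFT of the taps $h_t\in\mathbb C^{N_d}$, where $N_d\le n_F$. We put $g_{t,i}=|H_{t,i}|^2$.

**Assumption 1 (Imperfect CSIT).** We have $h_t=\hat h_t+e_t$, where
$$\hat h_t\sim\mathcal{CN}\Big(0,\frac{1-\sigma^2}{N_d}I\Big),\qquad e_t\sim\mathcal{CN}\Big(0,\frac{\sigma^2}{N_d}I\Big)$$
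are independent and i.i.d. over slots. The transmitter sees $\hat h_t$ at the start of slot $t$.

### B. Bursty Source, Feedback and Transmission Schemes

The data are independent fair bits. *Prefix $a$* means the first $\lfloor na/\log2\rfloor$ of them.

**Assumption 2 (Bursty Source).** The arrivals $A_t\in[0,A_{\max}]$ are i.i.d. with mean $\lambda>0$, and are independent of the channel and the data. They may be deterministic. In slot $t$ the transmitter holds prefix $\mathcal A_t=A_1+\dots+A_t$.

Let $F_t$ be the feedback sent at the end of slot $t$. The transmitter's side information, the receiver's view and the history are, respectively,
$$\mathcal T_t=(A^t,\hat h^t,F^{t-1}),\qquad \mathcal R_t=(\mathcal T_t,h^t,Y^t),\qquad \mathcal F_t=(\mathcal R_t,F_t).$$

**Definition 1 (Scheme).** A scheme specifies the following for every $n$ and $t$.

1. A power vector $p_t\in[0,\infty)^{n_F}$, which is a function of $\mathcal T_t$.
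2. Inputs $X_{t,i}$, which are functions of $\mathcal T_t$ and prefix $\mathcal A_t$, with $\|X_{t,i}\|^2\le np_{t,i}$.
3. A kernel that draws $F_t$, in any standard Borel space, from $\mathcal R_t$.
4. A delivered length $M_t\in[M_{t-1},\mathcal A_t]$, with $M_0=0$, and an estimate of prefix $M_t$. Both are functions of $\mathcal F_t$.

The scheme is *reliable* if, for every $K$, the probability of a wrong estimate in the first $K$ slots tends to zero as $n\to\infty$.

The unfinished work is $U_t=\mathcal A_t-M_t$. It counts both queued data and data sent but not yet decoded.

### C. Power Consumption Model

A slot with power vector $p$ consumes $\gamma(p)=\sum_ip_i+P_{cct}\mathbf 1\{p\ne0\}$. Throughout, $0\le\sigma\le\sigma_0$ for a fixed $\sigma_0<1$. If $P_{cct}=0$, we also allow $\sigma_0=1$.

**Definition 2 (Achievable Tradeoff).** The average delay $\bar D$, power $\bar P$ and feedback rate $\bar R$ are obtained by applying $\limsup_K\limsup_n\frac1K\sum_{t\le K}$ to
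$$\mathbb EU_t/\lambda,\qquad \mathbb E\gamma(p_t),\qquad I(\mathcal R_t;F_t\mid\mathcal T_t),$$
respectively. A triple $(D,\delta,R)$ is *achievable* if some reliable scheme has $\bar D\le D$, $\bar P\le P_\infty+\delta$ and $\bar R\le R$, with $P_\infty$ given by (1) below. We write $D^*(\delta,R,\sigma)$ and $\delta^*(D,R,\sigma)$ for the corresponding infima.

**Remark 1 (Feedback Rate).** The rate $\bar R$ is at most the entropy rate of discrete feedback, including any information carried by timing. It is also at most the capacity of a memoryless noisy feedback link. The converse therefore covers both cases. Our algorithm uses noiseless fixed-length messages at fixed times.

Define the *supply* $c(p,h)=\sum_i\log(1+p_ig_i)$ and its prediction $\bar c(p,\hat h)=\mathbb E[c(p,h)\mid\hat h]$. Write $c_t$ and $\bar c_t$ for their values in slot $t$. Let
$$\phi(\nu)=\mathbb E\max_p\,[\nu\bar c(p,\hat h)-\gamma(p)],\qquad P_\infty=\max_{\nu\ge0}\,[\nu\lambda-\phi(\nu)],\tag{1}$$
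and let $\mu$ attain the maximum. This is the dual form of the least power whose ergodic capacity is $\lambda$ (cf. [15]). It depends on $\sigma$.

**Lemma 1 (Properties of the Minimum Power).** We have $1/C\le\mu\le C$ and $P_\infty\le C$. Moreover:

(a) $\phi(\mu+s)\le\phi(\mu)+\lambda s+Cs^2$ for $|s|\le1/C$.

(b) There is an allocation $p^*(\hat h)\in[0,\mu]^{n_F}$ with the following property. For each $|u|\le1/C$ there is a number $s(u)\in[\frac12,2]$ such that $s(u)p^*$ has mean supply $\lambda+u$ and mean consumption at most $P_\infty+\mu u+Cu^2$.

*Proof:* See Appendix A.

## III. Queue-Aware Streaming with Deficit Feedback

In this section, we construct the algorithm that attains the tradeoff.

### A. Preliminaries of Streaming Codes

A *piece* is a fraction $\alpha$ of the symbols of a slot $t$, together with a *label* $a\le\mathcal A_t$. It carries a Gaussian codeword indexed by the whole of prefix $a$, and its supply is $\alpha c_t$. Codebooks are independent across pieces. This is the random tree code used, for example, in [9], [11]. The receiver tracks a *deficit*, which is the supply it still needs in order to decode a given prefix.

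### B. Deficit Feedback Algorithm

The parameters are an integer cycle length $T$, a feedback budget $k\in[0,2\log T]$ per cycle and a queue scale $L\in[T^{0.9},T]$. For large constants $C_0$ and $\kappa$, put
$$b=\lceil T^{3/4}\rceil,\qquad N=\lfloor e^{k/6}\rfloor,\qquad \bar\sigma=\sigma+T^{-2},$$
$$x=C_0\bar\sigma\sqrt{(1+k)T},\qquad x_i=2x(2/N)^i,\qquad \upsilon=\frac1L+\frac{xe^{-k}}T.$$

Let $a_t$ be the amount of data admitted to the encoder by slot $t$. At time $jT$, the transmitter queue is $Q_j=\mathcal A_{jT}-a_{jT}$ and the deficit is $\Delta_j$. Initially $a_0=Q_0=\Delta_0=0$. Cycle $j+1$ consists of the slots $jT<t\le(j+1)T$ and runs as follows.

1. **Power control.** Use $p_t=s(u_j)p^*(\hat h_t)$, where
$$u_j=\kappa\Big(\upsilon-\frac1{Q_j+b}\Big).\tag{2}$$

2. **Admission.** A fraction $\alpha_t$ of slot $t$ is a *closing piece* with label $a_{jT}$. The rest is a *main piece* with label
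$$a_t=\min\big\{\mathcal A_t,\ a_{t-1}+(1-\alpha_t)\bar c_t+x\mathbf 1\{t=jT+1\}\big\}.$$

3. **Closing $j$.** The first $7b$ slots form rounds $i=0,\dots,6$ of $b$ slots each. Let $d_i$ be $\Delta_j$ minus the closing supply of the earlier rounds. Just before round $i\le5$, the receiver reports
$$\omega_i=\min\{N-1,\lfloor Nd_i^+/x_i\rfloor\}.$$
The targets are $\theta_i=\omega_ix_i/N$ for $i\le5$, and $\theta_6=4x_6$. In round $i$,
$$\alpha_t=\frac{\theta_i}{(1+\frac1{2N})\,b\,(\lambda+u_j)}.$$
After the last round, $\alpha_t=0$.

4. **Delivery.** Let $\Gamma_j=\sum_t\alpha_tc_t$. If $\Gamma_j>\Delta_j$, closing $j$ *succeeds* and prefix $a_{jT}$ is delivered in slot $jT+7b$.

5. **Deficit update.** Start from $d=\rho_j:=[\Delta_j-\Gamma_j]^+$. For the slots of the cycle in order, apply
$$d\leftarrow[d+a_t-a_{t-1}-(1-\alpha_t)c_t]^+.$$
The result is $\Delta_{j+1}$.

Since $|u_j|\le C/\sqrt T$ and $\alpha_t\le Cx/b$, the algorithm is well defined for $T\ge C$.

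**Lemma 2 (Reliability and Closing Accuracy).** For $T\ge C$, the algorithm yields a reliable scheme with $\bar R\le k/T$. Call closing $j$ *regular* if, in each of its rounds, $\sum_tc_t$ lies within $(1\pm\frac1{2N})b(\lambda+u_j)$. A regular closing satisfies
$$\Gamma_j\le\Delta_j+4x_6,\qquad \Delta_j-\Gamma_j<[\Delta_j-2x]^+.\tag{3}$$

*Proof:* See Appendix B.

**Remark 2 (Structure of the Algorithm).** Each cycle is overloaded by $x$, so that a better than predicted channel is not wasted. The reports then locate the deficit to precision of order $xe^{-k}$. Reporting the missing information follows [8], [9], and sharing a slot between packets follows [16]. The term $1/(Q_j+b)$ in (2) keeps the queue from emptying. A singular drift of this kind is used for Brownian motion in [17].

## IV. Delay-Power Tradeoff with Imperfect CSIT and Limited Feedback

We first bound the feedback needed in one window of slots. We then derive the converse, analyze the algorithm and combine the two.

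### A. Per-Window Feedback Cost

Let $W$ be a sufficiently long initial segment of the data. Let $f_t(\cdot\mid w)$ be the Gaussian density of $Y_t$ given $W=w$, $\mathcal T_t$ and $h_t$. Define
$$\imath_t=\log\frac{f_t(Y_t\mid W)}{\sum_w\Pr[w\mid\mathcal F_{t-1}]f_t(Y_t\mid w)},\qquad \ell_t=c_t-\frac{\imath_t}n,\qquad \jmath_t=\log\frac{dP_{F_t\mid\mathcal R_t}}{dP_{F_t\mid\mathcal T_t}}(F_t).$$
We call $\ell_t$ the *waste*. Since $F_t$ is drawn from the receiver's view, slot $t$ multiplies the posterior probability of $W$ by $e^{\imath_t}$. We use this Bayes recursion to define the posterior for every history. Note also that $\mathbb E\jmath_t=I(\mathcal R_t;F_t\mid\mathcal T_t)$.

In the next two lemmas, $m,E_0,\ell_0$ are fixed positive numbers and
$$\beta=12\,\ell_0E_0^2/m^3.$$

**Lemma 3 (Overshoot).** Fix an integer $N_b$ and numbers $\eta>0$, $\theta_0>1$. Let $W$ have a law $\pi$ on a finite set, and let $B=B(W)$ be uniform on at least $e^{nm}/2$ values. Let $S(W)$ consist of $N_b$ blocks $S_j\in\mathbb C^n$, where $\|S_j\|^2\le nx_j$ for numbers $x_j$ with $\sum_j\sqrt{1+x_j}\le E_0$. With unit Gaussian noise $Z$, let
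$$Y=S+Z,\qquad Y'=\theta S+Z,\qquad 1<\theta\le\theta_0,\qquad 1-\theta^{-2}\ge\beta.$$
Let $\hat B$ be any estimator, and let $\imath(w;y')$ be the information density of $(W,Y')$. Let $\mathcal W$ be the set of $w$ satisfying both
$$\Pr[\hat B(Y)=B\mid w]\ge\eta,\qquad \Pr\Big[\sum_j\log(1+\theta^2x_j)-\tfrac1n\imath(w;Y')\le\ell_0\ \Big|\ w\Big]\ge\eta.$$
Then $\pi(\mathcal W)\le\varepsilon_n$, where $\varepsilon_n\to0$ depends only on the fixed parameters.

*Proof:* See Appendix C.

The entropy step of the proof is a block-by-block form of Bergmans' argument [18], and [19] studies a related effect for constant channels. The concentration step follows [20].

Call a window $t_0<t\le t_0+T$ *efficient* if the estimate in slot $t_0+T$ is correct and
$$M_{t_0+T}\ge\mathcal A_{t_0}+m,\qquad \sum_t\ell_t\le\ell_0,\qquad \sum_{t,i}\sqrt{1+p_{t,i}g_{t,i}}\le E_0.$$

**Lemma 4 (Efficient Windows Need Feedback).** Let $\sigma>0$ and $k\ge0$. For any scheme with finite feedback information in the window,
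$$\Pr\Big[\text{efficient},\ \sum_t\jmath_t\le k\ \Big|\ \mathcal F_{t_0}\Big]\le e^k\Big(\frac{2\beta\sqrt{N_dT}}\sigma+\varepsilon_n'\Big),$$
where $\varepsilon_n'\to0$ does not depend on the scheme or on $\mathcal F_{t_0}$.

*Proof:* See Appendix D.

### B. Performance Bounds

All results below are under Assumptions 1 and 2, with $\sigma\le\sigma_0$ as in Section II-C.

**Theorem 1 (Converse for All Schemes).** If $(D,\delta,R)$ is achievable and $D\ge1$, then
$$C\delta\ \ge\ \frac1{D^2}+\frac{\sigma\,e^{-2RD}}{\sqrt D\,(1+RD)^{10}}.$$

*Proof:* See Appendix E.

**Theorem 2 (Performance of the Algorithm).** For suitable $C_0$ and $\kappa$, and for all $T\ge C$, $k\in[0,2\log T]$ and $L\in[T^{0.9},T]$, the algorithm has $\bar R\le k/T$ and
$$\bar D\le\frac T2+C\big(L+Te^{-k}\big),\qquad \bar P-P_\infty\le C\Big(\frac1{L^2}+\sigma\sqrt{\frac{1+k}T}\,e^{-k}\Big).$$

*Proof:* See Appendix F.

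### C. The Tradeoff Law

**Theorem 3 (Delay-Power-CSIT-Feedback Tradeoff).** Let $0<\delta\le1/C$, $R\ge0$ and $z=R\sigma^2/\delta^2$. Then
$$D^*(\delta,R,\sigma)\ \asymp\ \frac1{\sqrt\delta}+\frac{\log(1+z)}R,\tag{4}$$
where the last term is read as $\sigma^2/\delta^2$ if $R=0$. If $z\ge3$, then
$$\frac{\log z-21\log\log z-C}{4R}\ \le\ D^*(\delta,R,\sigma)\ \le\ \frac{\log z+C}{4R}+\frac C{\sqrt\delta}.\tag{5}$$
In particular, $D^*\sim\frac{\log z}{4R}$ whenever $z\to\infty$ and $R=o(\sqrt\delta\log z)$.

**Corollary 1 (Feedback Threshold of the Berry-Gallager Law).** Let $D\to\infty$ with $\sigma^2=D^{-q_c+o(1)}$ and $R=(q_f+o(1))\frac{\log D}D$, where $q_c,q_f\ge0$. Then
$$\delta^*(D,R,\sigma)=D^{-\min\{2,\ (1+q_c)/2+2q_f\}+o(1)}.$$
For fixed $\sigma>0$, we have $\delta^*=\Theta(D^{-2})$ if $q_f>3/4$, and $D^2\delta^*\to\infty$ if $q_f<3/4$.

*Proof:* See Appendix G for both results.

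**Remark 3 (Interpretation of Results).**

- **Comparison with per-slot ACK/NAK:** At any fixed $R>0$, (4) has order $\delta^{-1/2}$ for every $\sigma$. The CSIT quality then affects only $P_\infty$ and the coefficients, which parallels the finding of [1] at small delay. A feedback rate of order $\log D/D$ already suffices for this.
- **Effects of CSIT quality:** Below the threshold, any fixed CSIT error changes the exponent of the tradeoff. In the term $\sigma e^{-2RD}$, one more feedback bit every $2D$ slots has the same effect as a 6 dB reduction of $\sigma^2$.
- **Effects of $P_{cct}$:** Circuit power changes $P_\infty$ and the constants $C$. It does not change the exponents or the constants $1/4$ and $3/4$.

## V. Discussions

The results are asymptotic, and the constants $C$ have not been optimized. Because $n\to\infty$ is taken first, the dispersion of the thermal noise plays no role. Finite slot lengths and fading with memory are not covered.

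Within the model, the bounds in (5) differ by $O(R^{-1}\log\log z+\delta^{-1/2})$ for large $z$. We have not determined the leading constant when $z$ stays bounded, or when the first term of (4) is not negligible.

## VI. Conclusion

In this paper, we characterized the delay-power tradeoff of an i.i.d. block-fading OFDM link with long slots and small excess power. The characterization holds up to constant factors in the delay, uniformly in the CSIT quality and the feedback rate. The delay has a queueing term, which remains with perfect CSIT, and a coding term caused by the CSIT error. Under a fixed CSIT error, the Berry-Gallager law survives if the feedback rate exceeds $\frac34\frac{\log D}D$ by a fixed factor, and fails if it falls short by a fixed factor.

## Appendix A: Proof of Lemma 1

Symbols introduced in an appendix are local to it.

First of all, we bound $\mu$. Since $\max_p[\nu\log(1+pg)-p]\le\nu^2g$, we have $0\le\phi(\nu)\le n_F\nu^2$. Hence $\mu\lambda\ge P_\infty\ge\lambda^2/(4n_F)$. A constant allocation $p_0$ with mean supply $2\lambda$ gives $\phi(\nu)\ge2\lambda\nu-\gamma(p_0)$. So the maximum in (1) is attained, and $P_\infty+\lambda\mu\le\gamma(p_0)$.

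Secondly, we prove (a). With $Z\sim\mathcal{CN}(0,1)$, put
$$G(p,a)=\mathbb E\log(1+p|\sqrt a+\sigma Z|^2),\qquad \varphi(\nu,a)=\max_{p\ge0}\,[\nu G(p,a)-p].$$
The maximizer is at most $\nu$, because $G_p\le1/p$. Jensen's inequality gives $G_p^2\le|G_{pp}|$. Thus $\varphi_\nu=G$ is continuous in $\nu$, and $\varphi_{\nu\nu}=G_p^2/(\nu|G_{pp}|)\le1/\nu$ wherever the maximizer is positive.

Let $\hat H$ be the DFT of $\hat h$ and let $\Phi(\nu)=\sum_i\varphi(\nu,|\hat H_i|^2)$. Then $\phi(\nu)=\mathbb E[\Phi(\nu)-P_{cct}]^+$, and for small $s$,
$$\Phi(\mu+s)\le\Phi(\mu)+s\Phi'(\mu)+Cs^2,\qquad 0\le\Phi'(\mu)\le\Phi(\mu)/\mu+n_F.$$
Let $p^*$ be the vector of maximizers at $\nu=\mu$ if $\Phi(\mu)>P_{cct}$, and zero otherwise. We claim that
$$\phi(\mu+s)\le\phi(\mu)+s\,\mathbb Ec(p^*,h)+Cs^2.\tag{6}$$
This is immediate if $P_{cct}=0$. Otherwise, apply
$$[y+d]^+\le y^++d\,\mathbf 1\{y>0\}+|d|\,\mathbf 1\{|y|\le|d|\}$$
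with $y=\Phi(\mu)-P_{cct}$ and $d=s\Phi'(\mu)$. For small $s$, the event $|y|\le|d|$ forces $|d|\le C|s|$. It therefore suffices to show that $\Pr[|y|\le\epsilon]\le C\epsilon$ for small $\epsilon$.

The Laplacian of $\log(1+p|\zeta|^2)$ in $\zeta\in\mathbb C$ is $4p/(1+p|\zeta|^2)^2\ge0$. Hence $G(p,a)\ge\log(1+pa)$. By the divergence theorem, $G_a$ is the average of $\mathbb E[p/(1+p|\zeta+\sigma Z|^2)^2]$ over the disc $|\zeta|^2\le a$. So $G_a\ge0$, and $G_a\ge p/C$ when $a$ and $p$ are bounded.

Fix the direction of $\hat h$ and vary $v=|\hat h|^2$. By Parseval's identity, the strongest subcarrier has $a=|\hat H_i|^2\ge v$. While $\Phi(\mu)\in[P_{cct}/2,2P_{cct}]$, this subcarrier and its maximizer $p$ satisfy
$$\mu\log(1+a)-1\le\varphi\le2P_{cct},\qquad \frac{P_{cct}}{2n_F}\le\varphi\le\mu p(a+1).$$
Thus $a\le C$ and $p\ge1/C$. It follows that $\Phi(\mu)$ is nondecreasing in $v$, with slope at least $1/C$ in this range. The variable $v$ is independent of the direction and has density at most $C$, since $\sigma\le\sigma_0<1$. This proves (6).

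The optimality of $\mu$ gives $\phi(\mu+s)\ge\phi(\mu)+\lambda s$ for both signs of $s$. Comparing with (6) yields $\mathbb Ec(p^*,h)=\lambda$. This proves (a), and also gives $\mathbb E\gamma(p^*)=P_\infty$.

Finally, let $r(s)=\mathbb Ec(sp^*,h)$. From $\log(1+y)\le y/\sqrt{1+y}$ and the Cauchy-Schwarz inequality,
$$\lambda^2\le\mathbb E\sum_ip_i^*g_i\cdot\mathbb E\sum_i\frac{p_i^*g_i}{1+p_i^*g_i}\le n_F\,\mu\,r'(1).$$
Also $|r''|\le4n_F$ on $[\frac12,2]$. So $r(s)=\lambda+u$ has a solution $s(u)=1+u/r'(1)+O(u^2)$. The first-order condition for $p^*$ gives $\mathbb E\sum_ip_i^*=\mu r'(1)$. The mean consumption is therefore $P_\infty+(s(u)-1)\mu r'(1)$, which proves (b). ∎

## Appendix B: Proof of Lemma 2

Each cycle has six reports from an alphabet of size $N$, so $\bar R\le k/T$.

To prove reliability, draw the codeword entries from $\mathcal{CN}(0,1-n^{-1/4})$ and scale them by $\sqrt{p_{t,i}}$. Send zero if the energy constraint is violated, which has vanishing probability. All control variables depend only on the arrivals and the channel states. We condition on these.

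List the pieces in the following order: closing 0, the main pieces of cycle 1, closing 1, the main pieces of cycle 2, and so on. Labels are nondecreasing along the list. Consider the list up to the last main piece of cycle $j$. Unrolling step 5 shows that $\Delta_j$ is the maximum, over its final segments, of the increase in label minus the supply.

Suppose that $\Gamma_j>\Delta_j$. The decoder looks for the unique value of prefix $a_{jT}$ that is jointly typical with the outputs on all pieces up to closing $j$. Consider the candidates whose first wrong bit enters at a given piece, and let $a$ be the label preceding that piece. There are at most $2e^{n(a_{jT}-a)}$ of them. From that piece on, their codewords are independent of the outputs. Each therefore passes the test with probability at most $e^{-n(S-o(1))}$, where $S$ is the supply from that piece through closing $j$. Since
$$S-(a_{jT}-a)\ge\Gamma_j-\Delta_j>0,$$
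the error probability vanishes. Bounded convergence removes the conditioning. Fixing a good codebook for a horizon that grows slowly with $n$ gives a reliable scheme.

In a regular closing, the supply of round $i$ lies between $\theta_i\frac{2N-1}{2N+1}$ and $\theta_i$. For $i\le5$ it is thus at least $\theta_i-x_i/N$. If $d_i\ge0$, then $\min(d_i,x_i)-x_i/N\le\theta_i\le d_i$. Hence
$$0\le d_{i+1}\le[d_i-x_i]^++x_{i+1}.$$
By induction, $0\le d_6\le[\Delta_j-2x]^++x_6$. The last round supplies between $\frac43x_6$ and $4x_6$, which gives (3). ∎

## Appendix C: Proof of Lemma 3

We use two standard facts.

- The Gaussian Poincaré inequality [21]: a $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$.
- The conditional entropy power inequality [22]: if $Z\sim\mathcal{CN}(0,vI_n)$ is independent of $(X,O)$, then $e^{h(X+Z|O)/n}\ge e^{h(X|O)/n}+\pi ev$.

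Suppose that $\pi(\mathcal W)\ge\pi_0>0$ along a subsequence of $n$. Replace the law of $W$ by $\tilde\pi=\pi(\cdot\mid\mathcal W)$. All entropies below refer to this law. In particular, $H(B)\ge nm-O(1)$.

First of all, we turn the two probability conditions into entropy bounds. Given $W=w$, the information density of $(W,Y')$ under $\tilde\pi$ is
$$\tilde\imath=-\log\sum_{w'}\tilde\pi(w')\,e^{-\|d_{w'}\|^2-2\,\mathrm{Re}\langle d_{w'},Z\rangle},\qquad d_{w'}=\theta\big(S(w)-S(w')\big).$$
It is $4\theta_0E_0\sqrt n$-Lipschitz in $Z$, so its conditional variance is $O(n)$. The variable $\Psi=-\log\tilde\pi(B\mid Y)$ is a difference of two expressions of the same form, so its conditional variance is also $O(n)$.

Since $\tilde\imath\ge\imath+\log\pi_0$, the second condition and Chebyshev's inequality give
$$\tfrac1nI(W;Y')\ge\sum_j\log(1+\theta^2x_j)-\ell_0-o(1).\tag{7}$$
The first condition gives $\mathbb E[\Psi\mathbf 1\{\hat B=B\}\mid w]\ge\eta\,\mathbb E[\Psi\mid w]-O(\sqrt n)$. On the other hand,
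$$\mathbb E[\Psi\mathbf 1\{\hat B=B\}]=\mathbb E\big[-\tilde\pi(\hat B\mid Y)\log\tilde\pi(\hat B\mid Y)\big]\le1.$$
Hence $H(B\mid Y)=O(\sqrt n)$, and therefore
$$I(B;Y)\ge nm-o(n),\qquad I(B;Y')\le H(B)\le I(B;Y)+o(n).\tag{8}$$

Secondly, we show that (7) and (8) are incompatible. Put $v=1-\theta^{-2}$. Divide $Y'$ by $\theta$, so that it has noise variance $1-v$. Couple the outputs so that $Y$ is $Y'$ plus independent noise of variance $v$. Let $\mathsf h$ denote differential entropy divided by $n$, with $\log\pi e$ subtracted for each block. Define $a_j$ by
$$\mathsf h(Y_j\mid Y_{<j},Y'_{>j},B)=\log(1+x_j)-a_j.$$
The energy constraint gives $a_j\ge0$. The left sides sum to at most $\mathsf h(Y\mid B)$. So (8) and $\mathsf h(Y)\le\sum_j\log(1+x_j)$ give $\sum_ja_j\ge m-o(1)$.

Let $\psi(y)=-\log(1-vy)$, so that $\psi'\ge v$. Replace the blocks $Y'_j$ by $Y_j$ one at a time, and apply the entropy power inequality at each step:
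$$\mathsf h(Y\mid B)-\mathsf h(Y'\mid B)=\sum_j\big[\mathsf h(Y_j\mid Y_{<j},Y'_{>j},B)-\mathsf h(Y'_j\mid Y_{<j},Y'_{>j},B)\big]\ge\sum_j\psi\Big(\frac{e^{a_j}}{1+x_j}\Big).$$
By (8), the same lower bound holds for $\mathsf h(Y)-\mathsf h(Y')$ up to $o(1)$. We also have $\frac1nI(W;Y')=\mathsf h(Y')-N_b\log(1-v)$. Therefore
$$\sum_j\log(1+\theta^2x_j)-\tfrac1nI(W;Y')\ \ge\ \sum_j\Big[\psi\Big(\frac{e^{a_j}}{1+x_j}\Big)-\psi\Big(\frac1{1+x_j}\Big)\Big]-o(1)\ \ge\ \frac v6\sum_j\frac{a_j^3}{1+x_j}-o(1).$$
Hölder's inequality gives $(\sum_ja_j)^3\le E_0^2\sum_ja_j^3/(1+x_j)$. So the right side is at least $\beta m^3/(6E_0^2)-o(1)=2\ell_0-o(1)$. This contradicts (7). ∎

## Appendix D: Proof of Lemma 4

The bound is trivial if $\beta>1/2$, so let $\beta\le1/2$. We condition on $\mathcal F_{t_0}$ throughout.

First of all, we remove the feedback. Let $\mathbb Q$ be the law under which each $F_t$ in the window is drawn from $P_{F_t\mid\mathcal T_t}$, with everything else unchanged. The likelihood ratio of the true law to $\mathbb Q$ is $\exp\sum_t\jmath_t$. Hence the probability in the lemma is at most $e^k\,\mathbb Q[\text{efficient}]$.

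Under $\mathbb Q$, condition also on $(A_t,\hat h_t,F_t)$ for all $t$ in the window. The powers and the encoders are now fixed. The data $W$, the noise and the stacked tap vector $h$ are independent. Moreover, $h\sim\mathcal{CN}(\hat h,s^2I_d)$ with $d=N_dT$ and $s^2=\sigma^2/N_d$.

Let $\pi$ be the posterior of $W$ given $\mathcal F_{t_0}$. Let $B$ consist of the bits of prefix $\mathcal A_{t_0}+m$ beyond prefix $\mathcal A_{t_0}$. These bits are uniform under $\pi$. For each $h$, the sum $\sum_t\imath_t$ is the information density of this fixed code under $\pi$.

Fix $\eta>0$ and $\theta_0>1$, and let
$$\mathcal G=\{(w,h):\mathbb Q[\text{efficient}\mid w,h]\ge\eta\}.$$
Then $\mathbb Q[\text{efficient}]\le\eta+\mathbb Q[\mathcal G]$. If $e^\beta\le\theta\le\theta_0$, then $1-\theta^{-2}\ge\beta$. Apply Lemma 3 to the blocks $H_{t,i}X_{t,i}$, with energy bounds $p_{t,i}g_{t,i}$. For every $h$, it gives
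$$\pi\{w:(w,h)\in\mathcal G,\ (w,\theta h)\in\mathcal G\}\le\varepsilon_n.\tag{9}$$

Secondly, we show that the scale of $h$ is spread out. Write $h=e^yv$ with $|v|=1$. Given $v$, the density $q$ of $y$ is proportional to $\exp(2dy-|e^yv-\hat h|^2/s^2)$. Its maximum satisfies $q^*\le\frac12\int|q'|$. With $Z=(h-\hat h)/s$,
$$q'/q=2d-2|Z|^2-2\,\mathrm{Re}\langle\hat h,Z\rangle/s.$$
Given $\hat h$, this has second moment $4d+2|\hat h|^2/s^2$. Averaging over $v$ and $\hat h$, and using $\mathbb E|\hat h|^2=(1-\sigma^2)T$, we obtain $\mathbb Eq^*\le\sqrt{N_dT}/\sigma$.

Finally, let $y'$ be a conditionally independent copy of $y$ given $v$, independent of $W$. Put $r=\mathbb Q[\mathcal G\mid W,v]$. Let $r'$ be the probability, given $(W,v)$, that $(W,e^yv)$ and $(W,e^{y'}v)$ both lie in $\mathcal G$ and $|y-y'|\ge\beta$. Then
$$r^2\le2\beta q^*r+r',\qquad\text{so}\qquad r\le2\beta q^*+\sqrt{r'}.$$
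By (9), $\mathbb Er'\le\varepsilon_n+\mathbb Q[|y-y'|>\log\theta_0]$. The last probability does not depend on $n$ or on the scheme, and it vanishes as $\theta_0\to\infty$. Letting $\eta\to0$ and $\theta_0\to\infty$ slowly with $n$ completes the proof. ∎

## Appendix E: Proof of Theorem 1

We may assume $0<\delta\le1$. For large $K_0$ and $n$, the mean of $\mathbb EU_t$ over $K_0<t\le2K_0$ is at most $3\lambda D$. Hence there are arbitrarily large horizons $K$ with $\mathbb EU_K\le3\lambda D$ along a subsequence of $n$. We work along these, and $o(1)$ refers to $n\to\infty$ followed by $K\to\infty$. Write $\langle X\rangle=\frac1K\sum_{t\le K}\mathbb EX_t$.

**Step 1: Waste costs power.** Let $V_t=\mathcal A_t-\frac1n\sum_{s\le t}\imath_s$, so that
$$V_t=V_{t-1}+A_t-c_t+\ell_t.$$
Up to a rounding term in $[0,\log2)$, $nV_t$ is minus the logarithm of the posterior probability of prefix $\mathcal A_t$. Thus $V_t\ge0$, and Fano's inequality gives $\mathbb EV_t\le\mathbb EU_t+o(1)$.

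Next, the negative part of the waste vanishes in mean. Let $x_i=p_{t,i}g_{t,i}$ and $S_i=H_{t,i}X_{t,i}$, and let $q$ be the product of the densities $\mathcal{CN}(0,(1+x_i)I_n)$. Then
$$\log\frac{f_t(Y_t\mid W)}{q(Y_t)}\le nc_t+\sum_i\frac{2\,\mathrm{Re}\langle S_i,Z_{t,i}\rangle+x_i(n-\|Z_{t,i}\|^2)}{1+x_i}.$$
The last sum is centered and has variance at most $nn_F$. The exponential of $\imath_t-\log(f_t/q)$ has mean 1. Hence $\mathbb E\ell_t^-\le\sqrt{n_F/n}+1/n$.

Define
$$u_t=\mathbb E[c_t\mid\mathcal F_{t-1}]-\lambda,\qquad r_t=\mathbb E[\gamma(p_t)\mid\mathcal F_{t-1}]-P_\infty-\mu u_t.$$
By (1), $r_t$ is the conditional mean of the nonnegative regret
$$\gamma(p_t)-\mu\bar c_t+\max_p\,[\mu\bar c(p,\hat h_t)-\gamma(p)].$$
We have $\langle\ell\rangle=\langle u\rangle+o(1)$ and $\mu\langle u\rangle+\langle r\rangle\le\delta+o(1)$. Therefore
$$\langle|\ell|\rangle+\langle r\rangle\le C\delta+o(1).\tag{10}$$

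**Step 2: The term $D^{-2}$.** This step adapts the bound of [2] to the present model. Lemma 1(a) gives $r_t\ge su_t-Cs^2$ for $|s|\le1/C$. Taking $|s|=\sqrt\delta/C$ gives $\langle|u|\rangle\le C\sqrt\delta+o(1)$.

If $|\hat h_t|\le1$ and $\sum_ip_{t,i}$ exceeds a large constant, the regret is at least 1. For a small constant $\eta$, consider the event $\{A_t\ge\lambda,\ |\hat h_t|\le\eta,\ |e_t|\le\eta\}$, whose probability is at least $1/C$. On it, either the regret is at least 1 or $c_t\le\lambda/2$. So
$$\Pr[A_t-c_t\ge\lambda/2\mid\mathcal F_{t-1},W]\ge1/C-r_t.$$

Let $f(v)=\lambda De^{-v/(\lambda D)}$ for $v\ge0$, and $f(v)=\lambda D-v$ for $v<0$. This function is convex and 1-Lipschitz. With $y_t=e^{-V_{t-1}/(\lambda D)}\le1$,
$$f(V_t)-f(V_{t-1})\ge-y_t(A_t-c_t)+\frac{y_t}{CD}\mathbf 1\{A_t-c_t\ge\lambda/2\}-|\ell_t|.$$
Average over $t$, and use $\langle y\rangle\ge e^{-1}-o(1)$, which follows from Jensen's inequality. The result is $(1/C-C\delta)/D\le C\sqrt\delta$. Since $D\ge1$, this gives
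$$C\delta\ge D^{-2}.\tag{11}$$

**Step 3: Counting epochs.** Let $\sigma>0$. Put $\epsilon=\epsilon_0/(1+RD)$ for a small constant $\epsilon_0$. If $\epsilon^3D<1$, then $RD>\epsilon_0D^{1/3}-1$ and the theorem follows from (11). So assume $\epsilon^3D\ge1$, and set
$$b=\lceil\epsilon D\rceil,\quad J=\lceil\epsilon^{-2}\rceil,\quad m=\lambda b,\quad E_0=D/\epsilon,\quad \ell_0=\delta D/\epsilon.$$
Then $\beta\le C\delta\epsilon^{-6}$.

Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t\in\{\tau_i+b,\tau_i+2b,\dots,\tau_i+Jb\}$ with $M_t\ge\mathcal A_{\tau_i}+m$. If there is none, the epoch *times out* and $\tau_{i+1}=\tau_i+Jb$. Keep the epochs with $\tau_i\le K-Jb$. Let $\mathcal N$ be their number and $T_i$ their lengths, so that $K-Jb\le\sum_iT_i\le K$.

Let $\Xi_t=\max_{l\le\min(t,Jb)}|\mathcal A_t-\mathcal A_{t-l}-\lambda l|$. Doob's inequality gives $\mathbb E\Xi_t\le A_{\max}\sqrt{Jb}\le C\epsilon D$. For $t=\tau_i+l$ with $1\le l\le T_i-b$, we have $M_t<\mathcal A_{\tau_i}+m$, and so $U_t+\Xi_t\ge\lambda(l-b)^+$. The sum of $U_t+\Xi_t$ over the epoch is thus at least $\lambda(T_i^2/2-2bT_i)$. Hence
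$$\tfrac1K\,\mathbb E\sum_iT_i^2\le2D(1+C\epsilon)+o(1).\tag{12}$$
By the Cauchy-Schwarz inequality,
$$\frac{\mathbb E\mathcal N}K\ge\frac{1-C\epsilon}{2D}-o(1).\tag{13}$$

The expected number of inefficient epochs is at most $K(C\epsilon/D+o(1))$. Indeed, decoding errors have vanishing probability, and Markov's inequality handles the other three causes:

- timeouts, by (12);
- waste above $\ell_0$, by (10);
- violation of the bound $E_0$, by $\sqrt{1+pg}\le1+(p+g)/2$ and the power constraint.

**Step 4: Charging feedback.** Let $G_i$ be the sum of $\jmath_t$ over epoch $i$. Whether slot $t$ lies in a kept epoch is determined by $\mathcal F_{t-1}$, and $\mathbb E[\jmath_t\mid\mathcal F_{t-1}]\ge0$. Hence $\mathbb E\sum_iG_i\le K(R+o(1))$. Since $\mathbb E[e^{-\jmath_t}\mid\mathcal F_{t-1}]\le1$, optional stopping gives
$$\mathbb E[G_i^-\mid\mathcal F_{\tau_i}]\le\mathbb E[e^{-G_i}\mid\mathcal F_{\tau_i}]\le1.$$

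Sum Lemma 4 over the $J$ possible lengths. For $k\ge0$, this gives
$$\Pr[\text{epoch }i\text{ is efficient},\ G_i\le k\mid\mathcal F_{\tau_i}]\le C_1e^k\epsilon^{-9}\delta\sqrt D/\sigma+o(1).$$
Define $k$ by $e^k=\epsilon^{10}\sigma/(C_1\delta\sqrt D)$. If $k>0$, the right side is $\epsilon+o(1)$. By Step 3, the expected number of epochs with $G_i>k$ is then at least $(1-C\epsilon)\mathbb E\mathcal N-o(K)$. Therefore
$$R\ge\big[(1-C\epsilon)k-1\big]\frac{\mathbb E\mathcal N}K-o(1).$$
With (13), this gives $k\le(2RD+1)(1+C\epsilon)\le2RD+C$. The same bound is trivial if $k\le0$. Substituting the definitions of $k$ and $\epsilon$ gives
$$C\delta\ge\sigma D^{-1/2}e^{-2RD}(1+RD)^{-10}.$$
Adding (11) proves the theorem. ∎

## Appendix F: Proof of Theorem 2

Write $\mathbb E_j$ for expectation given the history at time $jT$, and $\langle X\rangle=\limsup_J\frac1J\sum_{j<J}\mathbb EX_j$. A quantity is *negligible* if it is $O(T^{-q})$ for every $q$, uniformly in $j,k,L,\sigma$. Put $\bar\ell=xe^{-k}$, and note that $T^{-4}\le\bar\ell\le C\sqrt T$ and $x\le C\sqrt{T\log T}$.

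**Step 1: Fluctuations.** With sums over the slots of cycle $j+1$, define
$$\xi_{j+1}=\max_s\Big|\sum_{t\le s}(1-\alpha_t)(\bar c_t-c_t)\Big|,\qquad \zeta_{j+1}=\max_s\Big|\sum_{t\le s}(\bar c_t-u_j-A_t)\Big|,\qquad S_{j+1}=\sum_t(A_t-c_t+u_j).$$
Let $\chi_j$ be the indicator that closing $j$ is not regular.

Since $p_{t,i}\le2\mu$, the supply $c_t$ is a $C$-Lipschitz function of $e_t$. By Gaussian concentration [21], $\bar c_t-c_t$ is conditionally centered and sub-Gaussian with variance proxy $C\sigma^2$. The fraction $\alpha_t$ is determined before slot $t$. Also, given the history at time $jT$, the triples $(A_t,\bar c_t,c_t)$ of the cycle are i.i.d. They are uniformly sub-Gaussian, because $0\le c_t\le C|h_t|$. The exponential maximal inequality gives
$$\mathbb E_je^{\xi_{j+1}^2/(C\bar\sigma^2T)}\le2,\qquad \mathbb E_je^{(\zeta_{j+1}^2+S_{j+1}^2)/(CT)}\le2,\qquad \mathbb E_j\chi_j\le14e^{-b/(CN^2)}.\tag{14}$$
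These constants do not depend on $C_0$ or $\kappa$. The last bound is negligible, since $b/N^2\ge T^{1/12}$.

**Step 2: Runs of failed closings.** By the deficit update, $\Delta_j\le\rho_{j-1}+x+2\xi_j$. Put $\Psi_j=2\xi_j/x+2\chi_j-1$. Using (3) when $\chi_j=0$, and $\rho_j\le\Delta_j$ otherwise, we get
$$\rho_j\le[\rho_{j-1}+x\Psi_j]^+.$$
In the same way, closing $j$ can fail only if $\rho_{j-1}+x\Psi_j>0$.

Let $\vartheta=4(1+k)$. We have
$$4\vartheta\xi_j/x\le(1+k)+64\,\xi_j^2/(C_0^2\bar\sigma^2T).$$
For large $C_0$ and $T$, (14) therefore bounds both $\mathbb E_{j-1}e^{4\vartheta\xi_j/x}$ and $\mathbb E_je^{4\vartheta\chi_j}$ by $e^{2(1+k)}$. Separating the $\xi$ terms from the $\chi$ terms by the Cauchy-Schwarz inequality, we obtain
$$\mathbb E\exp\big(\vartheta(\Psi_{j-l+1}+\dots+\Psi_j)\big)\le e^{-2(1+k)l}.\tag{15}$$

Unrolling the recursion for $\rho_j$ gives $\mathbb Ee^{\vartheta\rho_j/x}\le2$. Hence every moment of $\Delta_j/x$ is bounded, and $\Pr[\Delta_j>b]$ is negligible.

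Let $n_j$ be the number of consecutive failures among closings $j,j-1,\dots,1$. Since $\rho_0=0$ and a success resets $\rho$ to zero, $n_j=l\ge1$ forces the sum in (15) to be positive. Thus
$$\Pr[n_j\ge l]\le2e^{-2(1+k)l}.\tag{16}$$

**Step 3: Total backlog.** Let $V_j=Q_j+\Delta_j$. Then
$$V_{j+1}=V_j-Tu_j+S_{j+1}+\ell_{j+1},\tag{17}$$
where $\ell_{j+1}\ge0$ is the total amount added by the positive parts in the deficit update.

The admissions fall short of their quota by at most $[x+T|u_j|+\zeta_{j+1}-Q_j]^+$ during the cycle. Together with (3), this gives
$$\ell_{j+1}\le4x_6+\chi_j\sum_tc_t+[\xi_{j+1}-x]^++[x+T|u_j|+\zeta_{j+1}-Q_j]^+.$$
Here $x_6\le2\cdot4^6\,\bar\ell$. For large $C_0$, (14) gives $\mathbb E_j[\xi_{j+1}-x]^+\le\bar\ell$. So, for an absolute constant $C_2$ and large $T$,
$$\mathbb E_j\ell_{j+1}\le C_2\bar\ell+b\,\mathbf 1\{Q_j\le b\}.\tag{18}$$
The same bounds show that $\mathbb E_j(V_{j+1}-V_j)^2\le CT$ if $Q_j>b$. They also show that every moment of $(V_{j+1}-V_j)/\sqrt{T\log T}$ is bounded.

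If $Q_j>2L$, then $u_j\ge\kappa\upsilon/2$. For $\kappa\ge2C_2+2$, it follows that $\mathbb E_j[V_{j+1}-V_j]\le-T\upsilon$. With $G(v)=([v-4L]^+)^2$, on this event
$$\mathbb E_j[G(V_{j+1})-G(V_j)]\le-2T\upsilon[V_j-4L]^++CT.$$
If $Q_j\le2L$, then $V_j-4L\le\Delta_j-2L$. By the moment bounds and $L\ge T^{0.9}$, this event contributes negligibly to $\mathbb EG(V_{j+1})$ and to $\mathbb E[V_j-4L]^+$. Summing over $j$ gives
$$\langle Q\rangle\le\langle V\rangle\le4L+C/\upsilon\le CL.\tag{19}$$

**Step 4: Delay.** After closing $j$, prefix $a_{(j-n_j)T}$ has been delivered. The amount admitted in one cycle has second moment at most $CT^2$. By (16) and the Cauchy-Schwarz inequality,
$$\mathbb E[a_{jT}-a_{(j-n_j)T}]\le CT\sum_{l\ge1}\Pr[n_j\ge l]^{1/2}\le CTe^{-k}.$$
For $t=jT+s$ with $1\le s\le T$, we therefore have
$$\mathbb EU_t\le\lambda s+\mathbb EQ_j+CTe^{-k}+CT\,\mathbf 1\{s<7b\}.$$
Averaging, and using (19) and $b\le L$, gives the delay bound.

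**Step 5: Power.** By Lemma 1(b), $\bar P-P_\infty\le\mu\langle u\rangle+C\langle u^2\rangle$. It suffices to bound this by $C(L^{-2}+\bar\ell/T)$.

If $\bar\ell\ge T/L$, then $u_j\le2\kappa\bar\ell/T$ and $u_j^2\le C/T\le C\bar\ell/T$, as required.

Now suppose that $\bar\ell<T/L$. Then $\upsilon\le2/L$ and $T|u_j|\le3\kappa T^{1/4}$. Put $y_j=V_j+b$ and $Z=S_{j+1}-Tu_j$. By (17), $y_{j+1}\ge\max(b,y_j+Z)$. The event $|Z|>b/2$ contributes negligibly. Off it, we expand $(y_j+Z)^{-10}$ to second order. Since $u_j\le\kappa(\upsilon-1/y_j)$, we obtain
$$\mathbb E_j[y_{j+1}^{-10}-y_j^{-10}]\le T\big[10\kappa\upsilon\,y_j^{-11}-(10\kappa-C_3)\,y_j^{-12}\big]+\text{negligible},$$
where $C_3$ does not depend on $\kappa$ once $T$ is large. Take $\kappa\ge C_3$ and average over $j$. Since $\langle y^{-11}\rangle\le\langle y^{-12}\rangle^{11/12}$, this gives $\langle y^{-12}\rangle\le CL^{-12}$.

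Unless $\Delta_j>b$, we have $Q_j+b\ge y_j/2$. Hence $\langle(Q+b)^{-12}\rangle\le CL^{-12}$, and so
$$\langle u^2\rangle\le CL^{-2},\qquad \langle\mathbf 1\{Q\le b\}\rangle\le C(b/L)^{12}\le CT^{-1.8}.$$
Finally, (17) and $V_j\ge0$ give $T\langle u\rangle\le\langle\ell\rangle$. By (18),
$$\langle u\rangle\le C\bar\ell/T+CT^{-2.05}\le C(\bar\ell/T+L^{-2}).\qquad∎$$

## Appendix G: Proof of Theorem 3 and Corollary 1

First of all, we prove the lower bounds. For small $\delta$, Theorem 1 excludes $D\le1$ and gives $D\ge\delta^{-1/2}/C$. If $R=0$, it also gives $D\ge\sigma^2/(C\delta^2)$. If $R>0$, then with $y=RD$ it gives
$$z\le Cy(1+y)^{20}e^{4y}.$$
Hence $\log(1+z)\le Cy$, which proves the lower bound in (4). For $z\ge3$, either $4y\ge\log z$ or $1+y\le2\log z$. In both cases the lower bound in (5) follows.

Secondly, we prove the upper bounds. For large constants $C_4$ and $C_5$, choose
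$$T_0=\frac{\log(1+C_4z)}{2R},\qquad T=\Big\lceil T_0+\frac{C_5}{\sqrt\delta}\Big\rceil,\qquad k=\min(RT,2\log T),\qquad L=\max\Big(T^{0.9},\frac{C_5}{\sqrt\delta}\Big),$$
where $T_0=C_4\sigma^2/(2\delta^2)$ if $R=0$. For $\sigma>0$, the function $\sigma\sqrt{(1+Rt)/t}\,e^{-Rt}$ decreases in $t$. At $t=T_0$ it is at most $\delta\sqrt{3/C_4}$, because $(1+v)(1-e^{-2v})/v\le3$ for all $v>0$. This bounds the second power term of Theorem 2 when $k=RT$. When $k=2\log T$, that term is at most $T^{-2}$. In both cases,
$$\bar P-P_\infty\le C\delta\big(2/C_5^2+\sqrt{3/C_4}\big)\le\delta.$$
Since $\bar D\le CT$, this proves (4).

For (5), note that $Te^{-k}\le1/R+1$. If $R\le1$, Young's inequality gives
$$T_0^{0.9}\le1/R+\log^9(1+C_4/\delta^2)\le1/R+C/\sqrt\delta.$$
If $R>1$, then $T_0\le\log(1+C_4/\delta^2)$. So Theorem 2 gives $\bar D\le T_0/2+C(1/R+\delta^{-1/2})$, which is the upper bound in (5).

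Finally, we prove the corollary. Its lower bounds are immediate from Theorem 1. For the upper bounds, let $C\ge1$ be the constant of Theorem 2. If $q_f=0$, take $k=0$ and $T=L=\lfloor D/(3C)\rfloor$. If $q_f>0$, fix $\epsilon\in(0,\frac12)$ and take
$$T=\lfloor2(1-\epsilon)D\rfloor,\qquad L=\frac{\epsilon D}{2C},\qquad k=\min(RT,2\log T).$$
Then $\bar D\le D$ for large $D$, and
$$\bar P-P_\infty\le O(\epsilon^{-2}D^{-2})+D^{-(1+q_c)/2-2(1-\epsilon)q_f+o(1)}.$$
Letting $\epsilon\to0$ gives the exponent. If $q_f>3/4$, a fixed small $\epsilon$ gives $O(D^{-2})$. ∎
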